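# Maximum norm state error estimates for sparse distributed control problems without Tikhonov regularization: the exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite element approximations of box-constrained, possibly sparse, distributed control problems for semilinear elliptic equations without Tikhonov term. The domain is convex, of class $C^{1,1}$, and of dimension two or three. We assume Hölder continuous second derivatives of the nonlinearities, a quadratic growth condition in the states, and a Legendre–Clebsch condition on the switching set. All three hold for linear-quadratic tracking problems. The optimal control need not be bang-bang, and no measure condition is imposed on the adjoint state. For piecewise constant controls and for the variational discretization on quasi-uniform meshes, we prove maximum norm estimates of order $h^{2/3}$ for the state, $h^{1/3}$ for its gradient, and $h|\log h|^2$ for the gradient of the adjoint state. For piecewise constant controls, an example shows that the first two orders are attained in dimension three, and attained up to a logarithm in dimension two. The main tool is a Lipschitz estimate for a fourth order differential inequality, which replaces the missing maximum principle.

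**Keywords** optimal control · singular controls · semilinear elliptic equations · maximum norm error estimates · weighted positivity

**Mathematics Subject Classification** 49M25 · 49K20 · 35J30 · 65N15

## 1 Introduction

This paper determines the worst-case order, in powers of $h$, of the pointwise state error for unregularized elliptic control problems discretized with piecewise constant controls. Its starting point is the work of Casas and Mateos [3], which followed the parabolic analysis in [4]. Under a second order sufficient condition, they obtain a state error $O(\sqrt h)$ in $L^2(\Omega)$ for piecewise constant controls, and $O(h)$ for the variational discretization. These estimates cover controls that are not bang-bang. For the controls themselves they use the structural assumption

$$\operatorname{meas}\{x:\ \big||\bar\varphi(x)|-\mu\big|\le t\}\le Ct^\gamma\qquad\forall t>0,\tag{1.1}$$

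where $\bar\varphi$ is the adjoint state and $\mu\ge0$ is the sparsity parameter.

Assumption (1.1) also underlies the improved estimates of Deckelnick and Hinze [5] for linear equations. Jork [8] works with weaker growth conditions and raises the $L^1$ order for the controls from $h^{\gamma^2}$ to $h^\gamma$, and further under additional hypotheses on level sets. Stability of the states in $L^2(\Omega)$ is studied in [2].

With a Tikhonov term, maximum norm estimates can be derived from the projection formula for the control [1,10], but the constants degenerate with the parameter. To our knowledge, without that term and without a bang-bang hypothesis, the only available approach is to interpolate an $L^2$ estimate with the bound on the controls. For piecewise constant controls, [3] then yields $h^{1/3}$ if $n=2$ and $h^{2/7}$ if $n=3$. Even an $L^2$ estimate of order $h$, which we derive as a preliminary step, yields only $h^{4/7}$ if $n=3$. The obstacle is that the optimality system is a variational inequality of fourth order and has no maximum principle.

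We show that the exponent is $2/3$ in both dimensions. Theorem 2 gives the upper bound without (1.1), under the growth and Legendre–Clebsch conditions of Section 3. For $n=3$, this is the order that an $L^1$ control error $O(h)$ would give, although here the controls need not converge strongly. Theorem 3 shows that the exponent cannot be raised for piecewise constant controls, even in a linear-quadratic problem whose solution is the characteristic function of a ball.

The upper bound rests on Theorem 1. Apart from a small defect, the errors $e$ in the state and $w$ in the adjoint state satisfy a system of the form

$$A^*w=be+\eta,\qquad w\,Ae\le0,\qquad b>0.$$

We prove that this sign condition forces $\|\nabla w\|_{L^\infty}\le C\|\eta\|_{L^\infty}$ and prevents $e$ from concentrating.

The weight in the proof, and the inequality it satisfies (Lemma 4), are due to Mayboroda and Maz'ya [9]. They used them to bound the gradient of solutions of the biharmonic Dirichlet problem in arbitrary three-dimensional domains. Their argument is centered at boundary points, where the solution vanishes. Here $w$ need not vanish where the constraints act, the coefficients vary, and the sign condition holds only approximately. We handle this by a Harnack-type inequality centered at arbitrary points, followed by a stopping radius argument.

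Some questions remain open. Continuous piecewise linear controls are not treated, no lower bound is claimed for the variational discretization, and for $n=2$ the upper and lower bounds differ by a factor $|\log h|$.

Sections 2 and 3 contain the assumptions and the optimality conditions. Section 4 introduces the discretization and estimates its defect locally. Theorem 1 is proved in Section 5 and applied in Section 6. Section 7 contains the example, and Appendix A the proof of Lemma 4.

## 2 Main assumptions and auxiliary results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex domain with $C^{1,1}$ boundary $\Gamma$. We write

$$d(x)=\operatorname{dist}(x,\Gamma),\qquad \Omega_r(x)=\Omega\cap B_r(x),\qquad X=H^2(\Omega)\cap H^1_0(\Omega).$$

Given real numbers $\alpha<\beta$ and $\mu\ge0$, consider

$$\min_{u\in U_{\rm ad}}\ \int_\Omega L(x,y_u)\,dx+\mu\int_\Omega|u|\,dx,\tag{P}$$

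where $U_{\rm ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$ and $y_u\in X$ solves $Ay_u+f(x,y_u)=u$. Subscripts $y$ denote derivatives with respect to the state.

**(A1)** $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$.

**(A2)** $f$ and $L$ are Carathéodory functions of class $C^2$ in $y$, with $f_y\ge0$, $f(\cdot,0)\in L^\infty(\Omega)$ and $L(\cdot,0)\in L^1(\Omega)$. The functions $f_y$ and $L_y$ are bounded on $\Omega\times[-M,M]$ for every $M$.

**(A3)** For some $\theta\in(0,1]$, the functions $f_{yy}$ and $L_{yy}$ are $\theta$-Hölder continuous on $\bar\Omega\times[-M,M]$ for every $M$.

Only (A3) is stronger than the assumptions of [3]. It allows $L=\frac12(y-y_d)^2$ with any $y_d\in L^\infty(\Omega)$.

The adjoint state $\varphi_u\in X$ solves $A^*\varphi_u+f_y(x,y_u)\varphi_u=L_y(x,y_u)$. By [3, Section 2],

$$\|y_u\|_{W^{2,p}(\Omega)}+\|\varphi_u\|_{W^{2,p}(\Omega)}\le Cp\qquad\forall u\in U_{\rm ad},\ 2<p<\infty.\tag{2.1}$$

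We also use the scaled local estimates of [6, Chapter 9]. For $z\in X$, $c\in L^\infty(\Omega)$, $x\in\bar\Omega$ and $r$ smaller than a fixed constant,

$$\sup_{\Omega_{r/2}(x)}\big(|z|+r|\nabla z|\big)\le C\Big(r^{-n/2}\|z\|_{L^2(\Omega_r(x))}+r^2\|Az+cz\|_{L^\infty(\Omega_r(x))}\Big).\tag{2.2}$$

The constant depends on $c$ only through its norm. On balls contained in $\Omega$, no boundary condition is needed.

## 3 First and second order optimality conditions

For $p\in\mathbb R$, let $\mathcal M(p)$ be the set of minimizers of $t\mapsto pt+\mu|t|$ over $[\alpha,\beta]$. On each component of $\mathbb R\setminus\{-\mu,\mu\}$, this set is a single point independent of $p$.

Throughout, $\bar u\in U_{\rm ad}$ is a stationary point with state $\bar y$ and adjoint state $\bar\varphi$. This means that

$$\bar u(x)\in\mathcal M(\bar\varphi(x))\quad\text{a.e. in }\Omega.\tag{3.1}$$

Every local solution is stationary [3, Theorem 4]. We impose two second order conditions.

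**(H1)** There are $\kappa,\varepsilon_0>0$ such that every $u\in U_{\rm ad}$ with $\|y_u-\bar y\|_{L^\infty(\Omega)}<\varepsilon_0$ satisfies

$$\int_\Omega\big[\varphi_u(u-\bar u)+\mu(|u|-|\bar u|)\big]dx\ge\kappa\|y_u-\bar y\|^2_{L^2(\Omega)}.$$

**(H2)** The function $\bar b=L_{yy}(\cdot,\bar y)-\bar\varphi f_{yy}(\cdot,\bar y)$ is positive on $\{x\in\bar\Omega:|\bar\varphi(x)|=\mu\}$.

Condition (H1) follows from the sufficient condition [3, (3.8)]: take $\rho=1$ in [3, Lemma 2] and apply the mean value theorem. Condition (H2) is a strict Legendre–Clebsch condition on the switching set.

For $L=\frac12(y-y_d)^2$, (H2) is automatic if $\mu=0$. If $L$ has this form and $f$ is affine in $y$, both conditions hold for every $\mu$, with $\kappa=1$ and $\varepsilon_0=\infty$.

## 4 Numerical approximation of the control problem

We use the discretization of [3, Section 4]. The triangulations $\mathcal T_h$ are quasi-uniform, their union $\Omega_h$ has its boundary nodes on $\Gamma$, and $\Omega\setminus\Omega_h\subset\{d\le Ch^2\}$. The functions $y_h(u)$ and $\varphi_h(u)$ are the continuous piecewise linear Galerkin approximations of the state and the adjoint state, extended by zero outside $\Omega_h$.

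**Lemma 1** *Let $u\in U_{\rm ad}$, and let $z$ denote either $y_h(u)-y_u$ or $\varphi_h(u)-\varphi_u$. For small $h$,*

$$\|z\|_{L^2(\Omega)}\le Ch^2,\qquad\|z\|_{L^\infty(\Omega)}+h\|\nabla z\|_{L^\infty(\Omega_h)}\le Ch^2|\log h|^2.$$

The $L^2$ and $L^\infty$ bounds are [3, Lemma 3]. They pass to the adjoint state as in the proof of [3, Theorem 9]. The gradient bound follows from the inverse inequality and Lagrange interpolation, using (2.1) with $p=|\log h|$.

The controls are either piecewise constant, in which case $\pi_h$ denotes the elementwise mean, or not discretized, in which case $\pi_h$ is the identity. Since a small Tikhonov term is often added in computations, we allow a parameter $\nu\in[0,1]$:

$$\min_{\alpha\le u_h\le\beta}\ \int_{\Omega_h}\Big[L(x,y_h(u_h))+\mu|u_h|+\frac\nu2u_h^2\Big]dx.\tag{P$_{h,\nu}$}$$

The problem in [3] is the case $\nu=0$. A discrete control $\bar u_h$, with state $\bar y_h$ and adjoint state $\bar\varphi_h$, is called stationary if

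$$\bar u_h(x)\in\mathcal M(p_h(x))\ \text{ a.e. in }\Omega_h,\qquad p_h=\pi_h\bar\varphi_h+\nu\bar u_h.\tag{4.1}$$

This is the first order condition satisfied by every local minimizer.

Given a stationary $\bar u_h$, let $u=\bar u_h$ in $\Omega_h$ and $u=\bar u$ elsewhere. Set

$$\varphi=\varphi_u,\qquad v=u-\bar u,\qquad e=y_u-\bar y,\qquad w=\varphi-\bar\varphi,$$

and define the defect

$$g_h=\big(\varphi v+\mu(|u|-|\bar u|)\big)_+.$$

By (3.1), $\bar\varphi v+\mu(|u|-|\bar u|)\ge0$. Subtracting, we obtain

$$vw\le g_h\quad\text{a.e. in }\Omega.\tag{4.2}$$

We need to bound $g_h$ on every ball.

**Lemma 2** *Let $I$ be a bounded interval, $\phi\in W^{2,1}(I)$ and $k>0$. Then*

$$\int_{\{|\phi|\le k|\phi'|\}}|\phi'|\le3k\big(\|\phi''\|_{L^1(I)}+2\|\phi'\|_{L^\infty(I)}\big).$$

*Proof* For $\delta>0$ put $R=(\phi^2+k^2\phi'^2+\delta^2)^{1/2}$. Then

$$\Big(\frac{\phi\phi'}R\Big)'=\frac{\phi'^2(k^2\phi'^2+\delta^2)}{R^3}+\frac{\phi(\phi^2+\delta^2)}{R^3}\phi''.$$

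The coefficient of $\phi''$ has modulus at most one, and $|\phi\phi'/R|\le|\phi'|$. Hence

$$\int_Ik^2\phi'^4R^{-3}\le\|\phi''\|_{L^1}+2\|\phi'\|_{L^\infty}.$$

On $\{|\phi|\le k|\phi'|\}$, the limit of the integrand as $\delta\to0$ is at least $2^{-3/2}|\phi'|/k$. Fatou's lemma gives the claim. ∎

**Lemma 3** *For all $x\in\bar\Omega$ and $r>0$,*

$$\int_{\Omega_r(x)}g_h\le C_0r^{n/2}\Big(h^2\|\varphi\|_{W^{2,4}(\Omega)}+\|\bar\varphi_h-\varphi\|_{L^2(\Omega)}+\nu\Big)\le C(h^2+\nu)r^{n/2},$$

*where $C_0$ depends only on $\Omega$, $\alpha$, $\beta$ and the mesh regularity.*

*Proof* We may assume $r\le\operatorname{diam}\Omega$. Outside $\Omega_h$ we have $g_h=0$. Inside, (4.1) gives $g_h\le(\beta-\alpha)|\varphi-p_h|$. Moreover, $g_h(x)=0$ unless $\mu$ or $-\mu$ lies in the closed segment between $\varphi(x)$ and $p_h(x)$, since otherwise $u(x)\in\mathcal M(\varphi(x))$.

For piecewise constant controls, let $x_T$ be the barycenter of $T$. The expression $\pi_h\varphi-\varphi-\nabla\varphi\cdot(x_T-x)$ vanishes on $T$ if $\varphi$ is affine. By the Bramble–Hilbert lemma, its $L^2(T)$ norm is at most $Ch^2|\varphi|_{H^2(T)}$. Thus, for both discretizations,

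$$|\varphi-p_h|\le h|\nabla\varphi|+q,\qquad\|q\|_{L^2(\Omega_h)}\le C\big(h^2\|\varphi\|_{H^2}+\|\bar\varphi_h-\varphi\|_{L^2}+\nu\big),$$

with $q\ge0$. Distinguishing whether or not $q\ge h|\nabla\varphi|$, we get

$$g_h\le Cq+Ch\sum_\pm|\nabla\varphi|\,\mathbf 1_{\{|\varphi\pm\mu|\le2h|\nabla\varphi|\}}
\le Cq+Ch\sum_\pm\sum_{i=1}^n|\partial_i\varphi|\,\mathbf 1_{\{|\varphi\pm\mu|\le4h|\partial_i\varphi|\}}.$$

Apply Lemma 2 on the lines parallel to the $i$-th axis, which meet the convex set $\Omega_r(x)$ in intervals. The integral of the last sum, including its factor $h$, is at most

$$Ch^2\big(\|D^2\varphi\|_{L^1(\Omega_r(x))}+r^{n-1}\|\nabla\varphi\|_{L^\infty}\big).$$

The Cauchy–Schwarz inequality and $n-1\ge n/2$ give the first estimate. The second follows from (2.1) and Lemma 1. ∎

## 5 A pointwise estimate for the optimality system

This section concerns a linear differential inequality and is independent of the discretization.

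**Theorem 1** *Assume (A1), and let $b\in C^{0,\theta}(\bar\Omega)$ satisfy $b\ge b_0>0$. Let $e,w\in X$, $\eta\in L^\infty(\Omega)$, $0\le g\in L^1(\Omega)$ and $\varepsilon>0$ satisfy*

$$A^*w=be+\eta,\qquad w\,Ae\le g\quad\text{a.e. in }\Omega,\tag{5.1}$$

$$\|\eta\|_{L^\infty(\Omega)}\le\varepsilon,\qquad\int_{\Omega_r(x)}g\le\varepsilon^2r^{n/2}\quad\forall x\in\bar\Omega,\ r>0.$$

*Then*

$$\|\nabla w\|_{L^\infty(\Omega)}\le C\varepsilon,\qquad\int_{\Omega_r(x)}e^2\le C\varepsilon^2r^{n-2}\quad\forall x\in\bar\Omega,\ r>0.\tag{5.2}$$

*If moreover $\|Ae\|_{L^\infty(\Omega)}\le K$, then*

$$\|e\|_{L^\infty(\Omega)}\le C\big(\varepsilon+K^{1/3}\varepsilon^{2/3}\big),\qquad\|\nabla e\|_{L^\infty(\Omega)}\le C\big(\varepsilon+K^{2/3}\varepsilon^{1/3}\big).\tag{5.3}$$

*The constant $C$ depends only on $\Omega$, $A$, $\theta$, $b_0$ and $\|b\|_{C^{0,\theta}}$.*

The proof requires two lemmas in $\mathbb R^3$. For $\rho>0$, define the positive weight

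$$\omega_\rho(x)=\begin{cases}\dfrac1{2\rho}-\dfrac{|x|}{6\rho^2},&|x|\le\rho,\\[2mm]\dfrac1{2|x|}-\dfrac\rho{6|x|^2},&|x|\ge\rho.\end{cases}$$

It belongs to $H^2_{\rm loc}(\mathbb R^3)$ and is of class $C^2$ away from the origin. It satisfies

$$|D^k\omega_\rho|\le C(\rho+|x|)^{-1-k}\ \ (k=0,1),\qquad|D^2\omega_\rho|\le C(\rho+|x|)^{-2}|x|^{-1}.\tag{5.4}$$

**Lemma 4** (Mayboroda–Maz'ya [9]) *If $Z\in H^2(\mathbb R^3)$ has compact support and $Z(0)=0$, then*

$$\int_{\mathbb R^3}\Delta Z\,\Delta(\omega_\rho Z)\,dx\ge\frac1{2\rho^4}\int_{\partial B_\rho}Z^2\,dS.$$

A proof is included in Appendix A.

In the next lemma, $D_r$ denotes either $B_r$ for all $r$, or $B_r\cap\{x_3>0\}$ for all $r$. We set

$$\Phi(r)=\sup_{D_r}|w|+r^{-1/2}\|\nabla w\|_{L^2(D_r)}+r^{1/2}\|D^2w\|_{L^2(D_r)}.$$

**Lemma 5** *Let $\mathcal A=-\Delta+\sum E_{ij}\partial_{ij}+\sum E_i\partial_i$. Suppose that the coefficients and the functions $m$, $\eta$ and $g\ge0$ are measurable in $D_1$ and satisfy*

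$$|E_{ij}|\le\delta|x|,\quad|E_i|\le\delta,\quad|m-1|\le\delta|x|^\theta,\quad|\eta|\le1,\quad\int_{D_r}g\le r^{3/2}\ \ (r\le1).$$

*Let $w\in H^2(D_1)$ satisfy $|w|\le N$, where $N\ge1$. In the half-ball case, let $w$ vanish on $\{x_3=0\}$. Assume that*

$$\int_{D_1}m\,(\mathcal Aw-\eta)\,\mathcal A(\omega w)\le\int_{D_1}\omega g\tag{5.5}$$

*for every nonnegative $\omega\in H^2(B_1)$ with compact support. If $\delta\le\delta_0(\theta)$, then*

$$\Phi(r)\le C(\theta)\big(|w(0)|+Nr\big)\qquad\forall r\in(0,1/2].$$

*Proof* **Step 1: Caccioppoli inequality.** Fix $r\le1/2$. Let $\chi$ be a standard cutoff supported in $B_{2r}$ and equal to one in $B_r$. In this step, norms are taken in $L^2(D_{2r})$. Put

$$Z=\chi^2w,\qquad T=r^{-1}\|\chi\nabla w\|+r^{-2}\|w\|.$$

The product rule gives

$$\mathcal AZ=\chi^2\mathcal Aw+R_1,\qquad\mathcal A(\chi^4w)=\chi^2(\chi^2\mathcal Aw+R_2),\qquad\|R_1\|+\|R_2\|\le CT.$$

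Taking $\omega=\chi^4$ in (5.5) therefore yields $\|\mathcal AZ\|\le C(T+r^{3/4})$.

We have $\|D^2Z\|=\|\Delta Z\|$, by odd reflection in the half-ball case. For small $\delta$, Poincaré's inequality then gives $\|D^2Z\|\le2\|\mathcal AZ\|$. Integration by parts shows that

$$\|\chi\nabla w\|^2\le\|w\|\,\|\Delta Z\|+Cr^{-1}\|w\|\,\|\chi\nabla w\|.$$

By Young's inequality, $\|D^2Z\|+T\le C(r^{-2}\|w\|+r^{3/4})$. With Sobolev's inequality, we conclude that

$$\Phi(r)\le C\big(r^{-3/2}\|w\|_{L^2(D_{2r})}+r\big).\tag{5.6}$$

In particular, $\Phi(r)\le CN$ for all $r\le1/2$.

**Step 2: testing with the weight.** Fix $a$ with $|w(0)|<a\le2N$, and define

$$M=\sup_{0<r\le1/2}\frac{\Phi(r)}{a+Nr}<\infty.$$

It suffices to bound $M$ independently of $a$. Let $\rho\le1/8$ and put $H=N+a/\rho$, so that

$$\Phi(r)\le MHr\qquad\text{for }\rho\le r\le1/2.$$

Now let $\chi$ be a fixed cutoff supported in $B_{1/2}$ and equal to one in $B_{1/4}$. We use $\omega=\chi^2\omega_\rho$ in (5.5).

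Split $D_{1/2}$ into $S_0=D_\rho$ and finitely many shells $S_j=D_{r_j}\setminus D_{r_{j-1}}$, where $r_j=\min\{2^j\rho,1/2\}$. By (5.4), and since $|x|^{-1}$ is locally square integrable,

$$\|D^2\omega\|_{L^2(S_j)}\le Cr_j^{-3/2},$$

$$\|D^2(\omega w)\|_{L^2(S_j)}+r_j^{-1}\|\nabla(\omega w)\|_{L^2(S_j)}\le Cr_j^{-3/2}\Phi(r_j).$$

On $S_j$, the terms of (5.5) are therefore estimated as follows:

- replacing $m$ by $1$ and $\mathcal A$ by $-\Delta$ in the quadratic term costs at most $C\delta r_j^{\theta-2}\Phi(r_j)^2$;
- the term containing $\eta$ is at most $C\Phi(r_j)$;
- the right-hand side is at most $Cr_j^{1/2}$.

Summing the geometric series, we find

$$\int_{D_1}\Delta w\,\Delta(\omega w)\le C(\delta M^2H^2+MH+1).\tag{5.7}$$

**Step 3: removing the value at the origin.** Put $Z=\chi(w-w(0))$. Then

$$\int\Delta w\,\Delta(\omega w)=\int\Delta w\,\Delta(\chi\omega_\rho Z)+w(0)\int\Delta w\,\Delta\omega.$$

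The last term has modulus at most

$$Ca\sum_jr_j^{-2}\Phi(r_j)\le CMH\frac a\rho\le CMH^2.$$

The first integrand on the right equals $\Delta Z\,\Delta(\omega_\rho Z)$ in $D_{1/4}$. In $D_{1/2}\setminus D_{1/4}$, the weight is bounded in $C^2$ and $\Phi(1/2)\le CN$, so the two integrals differ by at most $CN^2$.

We now apply Lemma 4. In the half-ball case $w(0)=0$, and we apply it to the odd extension of $Z$. Together with (5.7), this gives

$$\rho^{-4}\int_{D_1\cap\partial B_\rho}(w-w(0))^2\le C(\delta M^2+M+1)H^2.$$

Consequently,

$$\rho^{-2}\int_{D_1\cap\partial B_\rho}w^2\le C(\delta M^2+M+1)(a+N\rho)^2.$$

Multiply by $\rho^2$, integrate over $\rho\in(0,2r)$ and use (5.6). For $r\le1/16$ we obtain

$$\Phi(r)^2\le C(\delta M^2+M+1)(a+Nr)^2.$$

For $1/16\le r\le1/2$, this also holds because $\Phi(r)\le CN$. Hence $M^2\le C(\delta M^2+M+1)$, which bounds $M$ when $\delta$ is small. ∎

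*Proof of Theorem 1* By homogeneity, we may take $\varepsilon=1$ in proving (5.2). From (5.1),

$$\int_\Omega(be^2+\eta e)=\int_\Omega w\,Ae\le C.$$

Therefore

$$\|e\|_{L^2(\Omega)}+\|w\|_{H^2(\Omega)}+\|w\|_{L^\infty(\Omega)}\le C.\tag{5.8}$$

Also, $w\in C^1(\bar\Omega)$, since $e$ and $\eta$ are bounded.

For $n=2$, the second estimate in (5.2) is contained in (5.8). To obtain the first, regard all functions as defined on $\Omega\times\mathbb R$, independent of $x_3$, and replace $A$ by $A-\partial_{33}$. Then (5.1) still holds, and the integral of $g$ over a ball of radius $r\le C$ is at most $Cr^{3/2}$. The arguments below use only balls of bounded radius. We may therefore assume $n=3$.

**Step 1: a Harnack-type inequality.** Let $\Phi(x,r)$ be defined as $\Phi(r)$, with $\Omega_r(x)$ in place of $D_r$. We claim that

$$\Phi(x,r)\le C\big(|w(x)|+r\big)\qquad\forall x\in\bar\Omega,\ r>0.\tag{5.9}$$

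For nonnegative $\omega\in H^2$ with bounded support, $\omega w$ belongs to $H^2\cap H^1_0$. Thus

$$\int_\Omega\frac1b(A^*w-\eta)\,A^*(\omega w)=\int_\Omega\omega w\,Ae\le\int_\Omega\omega g.\tag{5.10}$$

Choose coordinates centered at $x$ in which the principal part of $A^*$ at the origin is $-\Delta$. For $x\in\Omega$ we use an affine map. For $x\in\Gamma$ we use a $C^{1,1}$ map that also flattens the boundary. The maps and their inverses are bounded in $C^{1,1}$ uniformly in $x$.

In these coordinates, $A^*$ has Lipschitz principal coefficients and bounded first order coefficients. Let $m$ be the Jacobian divided by $b$, normalized so that $m(0)=1$.

Rescale to the unit ball by replacing $w$ with $r_0^{-1}w(r_0\,\cdot)$. Then $\eta$ becomes $r_0\eta(r_0\,\cdot)$, and $g$ becomes a bounded multiple of $r_0^2g(r_0\,\cdot)$. Inequality (5.10) takes the form (5.5), with

$$\delta\le Cr_0^\theta,\qquad|\eta|\le Cr_0,\qquad\int_{D_r}g\le Cr_0^{1/2}r^{3/2}.$$

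Thus Lemma 5 applies if $r_0\le r_*$, for a fixed small $r_*$, and if additionally $r_0\le c\,d(x)$ in the interior case.

For $x\in\Gamma$, take $r_0=r_*$. By (5.8), $N$ is bounded, and we obtain $\Phi(x,r)\le Cr$ for small $r$. For the remaining radii this follows from (5.8). In particular, $|w|\le Cd$ in $\Omega$.

For $x\in\Omega$, take $r_0=c\min\{d(x),r_*\}$. The bounds $|w|\le Cd$ and $|w|\le C$ show that $N$ is again bounded. This proves (5.9) for $r\le c'r_0$. Larger radii are covered by the estimate at the nearest boundary point, or by (5.8).

**Step 2: the stopping radius.** Fix $x_0\in\Omega$. From now on, balls without a specified center are centered at $x_0$. Define

$$R=\inf\Big\{r>0:\ \min_{\bar\Omega\cap\bar B_r}|w|\le r\Big\}.$$

Then $R\le d(x_0)$ and $|w|\ge R$ in $B_R$. Moreover, some $x_1\in\bar B_R$ satisfies $|w(x_1)|\le R$. Applying (5.9) at $x_1$ with radius $2r$, and using the first equation of (5.1), we get

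$$\sup_{\Omega_r(x_0)}|w|\le Cr,\qquad\|e\|_{L^2(\Omega_r(x_0))}\le Cr^{1/2}\qquad\text{for all }r\ge R,\ r>0.\tag{5.11}$$

If $R=0$, both assertions of (5.2) follow at $x_0$.

Suppose $R>0$. Changing the signs of $e$, $w$ and $\eta$ if necessary, we may assume $w\ge R$ in $B_R$. Put $V=Ae$. Then $V_+\le g/R$ in $B_R$, so $\int_{B_R}V_+\le C$.

For a standard cutoff $\chi$ supported in $B_R$ and equal to one in $B_{R/2}$, (5.11) gives

$$\Big|\int\chi V\Big|=\Big|\int e\,A^*\chi\Big|\le CR^{1/2}R^{-2}R^{3/2}=C.$$

Since $|V|=2V_+-V$, it follows that

$$\|V\|_{L^1(B_{R/2})}\le C.\tag{5.12}$$

**Step 3: radii smaller than $R$.** Let $e_1\in H^1_0(B_{R/2})$ solve $Ae_1=V$. The Green function of this problem is bounded by $C|x-z|^{-1}$ [7, Theorem 1.1]. By (5.12) and Minkowski's inequality,

$$\|e_1\|_{L^p(B_r)}\le C_pr^{3/p-1}\qquad(2\le p<3,\ r\le R/2).$$

The difference $e-e_1$ solves the homogeneous equation and has $L^2(B_{R/2})$ norm at most $CR^{1/2}$. By (2.2), it is bounded by $C/R$ in $B_{R/4}$. Hence

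$$\|e\|_{L^p(B_r)}\le C_pr^{3/p-1}\qquad(2\le p<3,\ r\le R/4).\tag{5.13}$$

With $p=2$, (5.11) and (5.13) prove the second estimate in (5.2) for $x_0\in\Omega$. It extends to $\bar\Omega$ by continuity.

**Step 4: the gradient.** Fix $p\in[2,3)$ such that $(2-\theta)p'<3$, where $p'$ is the conjugate exponent. By (5.11), (5.13) and the interior $W^{2,p}$ estimate,

$$\|D^2w\|_{L^p(B_{R/8})}\le CR^{3/p-1}.$$

Work in the unscaled affine coordinates of Step 1, centered at $x_0$. Let $\chi$ be a cutoff at scale $cR$, equal to one near the origin and supported in the image of $B_{R/8}$. For $0<\sigma\le R$ and $k\in\{1,2,3\}$, put

$$\zeta_\sigma=\chi\,\partial_k\sqrt{|x|^2+\sigma^2},\qquad\text{so that}\qquad|D^j\zeta_\sigma|\le C|x|^{-j}.$$

By (5.12), $|\int e\,A^*\zeta_\sigma|=|\int V\zeta_\sigma|\le C$. Substitute $e=(A^*w-\eta)/b$ and freeze the coefficients at the origin. This gives

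$$\Big|\int\Delta w\,\Delta\zeta_\sigma\Big|\le C+C\int_{\operatorname{supp}\chi}\big(|x|^\theta|D^2w|+|\nabla w|+1\big)|x|^{-2}\le C.$$

The last inequality uses Hölder's inequality, the choice of $p$, and $\|\nabla w\|_{L^6}\le C$ from (5.8).

The functions $-\Delta^2\sqrt{|x|^2+\sigma^2}=15\sigma^4(|x|^2+\sigma^2)^{-7/2}$ form an approximate identity of mass $8\pi$. In $\int w\,\Delta^2\zeta_\sigma$, the terms containing derivatives of $\chi$ are bounded by $CR^{-1}\sup_{B_R}|w|\le C$. The remaining term tends to $8\pi\partial_kw(0)$ as $\sigma\to0$. Thus $|\nabla w(x_0)|\le C$, and (5.2) is proved.

**Step 5: proof of (5.3).** Return to general $\varepsilon$ and $n$. By (2.2) and (5.2),

$$|e(x)|+r|\nabla e(x)|\le C(\varepsilon r^{-1}+Kr^2)\qquad\text{for }r\le r_*.$$

Choose $r=\min\{(\varepsilon/K)^{1/3},r_*\}$. ∎

## 6 Maximum norm error estimates for the optimal states

**Theorem 2** *Assume (A1)–(A3), and let $\bar u$ be a stationary point of (P) satisfying (H1) and (H2). Consider either discretization of Section 4, and put $\varepsilon=h+\sqrt\nu$. There are $\varepsilon_1>0$ and $C$, independent of $h$ and $\nu$, with the following property. If $\varepsilon\le\varepsilon_1$, and $\bar u_h$ is a stationary point of $(\mathrm P_{h,\nu})$ with $\|\bar y_h-\bar y\|_{L^\infty(\Omega)}\le\varepsilon_1$, then*

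$$\|\bar y_h-\bar y\|_{L^\infty(\Omega)}\le C\varepsilon^{2/3},\qquad\|\nabla(\bar y_h-\bar y)\|_{L^\infty(\Omega_h)}\le C\varepsilon^{1/3},$$

$$\|\nabla(\bar\varphi_h-\bar\varphi)\|_{L^\infty(\Omega_h)}\le C\big(\varepsilon+h|\log h|^2\big).$$

For $\nu=0$ and small $h$, the closeness hypothesis is satisfied by the discrete local minimizers constructed in [3, Theorem 6].

*Proof* We use the notation of Section 4. Subtracting the state equations and the adjoint equations gives

$$Ae+c_1e=v,\qquad A^*w+c_2w=b_he,\tag{6.1}$$

where

$$c_1=\int_0^1f_y(\cdot,\bar y+te)\,dt,\qquad c_2=f_y(\cdot,y_u),\qquad b_h=\int_0^1(L_{yy}-\bar\varphi f_{yy})(\cdot,\bar y+te)\,dt.$$

The functions $c_1$ and $c_2$ are nonnegative and uniformly bounded. By (A3) and (2.1), $b_h$ is uniformly bounded in $C^{0,\theta}(\bar\Omega)$, and $\|b_h-\bar b\|_{L^\infty}\le C\|e\|_{L^\infty}^\theta$.

If $\varepsilon_1$ is small, Lemma 1 gives $\|e\|_{L^\infty}\le2\varepsilon_1<\varepsilon_0$. Then (H1) and Lemma 3 yield

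$$\kappa\|e\|_{L^2(\Omega)}^2\le\int_\Omega g_h\le C\varepsilon^2.\tag{6.2}$$

Together with (6.1) and Lemma 1, this implies

$$\|w\|_{L^\infty(\Omega)}+\|p_h-\bar\varphi\|_{L^\infty(\Omega_h)}\le C\varepsilon.\tag{6.3}$$

We next deal with the region where $b_h$ is not positive. Write

$$Z_t=\{x\in\bar\Omega:\ \big||\bar\varphi(x)|-\mu\big|\le t\}.$$

By (H2) and compactness, there are $b_0,\tau>0$ such that $\bar b\ge2b_0$ on $Z_{2\tau}$. Decreasing $\varepsilon_1$, we obtain $b_h\ge b_0$ on $Z_{2\tau}$. By (3.1), (4.1) and (6.3), we also obtain $v=0$ outside $Z_\tau$.

Since $\bar\varphi$ is Lipschitz, $\{b_h<b_0\}$ stays at a fixed positive distance from $Z_\tau$. Hence (2.2) and (6.2) give $|e|\le C\varepsilon$ on $\{b_h<b_0\}$.

Now define

$$b=\max\{b_h,b_0\},\qquad\eta=(b_h-b)e-c_2w,\qquad g=g_h+c_1|ew|.$$

By (4.2) and (6.1), these functions satisfy (5.1), and $\|\eta\|_{L^\infty}\le C\varepsilon$. Lemma 3, (6.2) and (6.3) give

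$$\int_{\Omega_r(x)}g\le C\varepsilon^2r^{n/2}.$$

Finally, $\|Ae\|_{L^\infty}\le C$. Theorem 1 therefore yields

$$\|e\|_{L^\infty}\le C\varepsilon^{2/3},\qquad\|\nabla e\|_{L^\infty}\le C\varepsilon^{1/3},\qquad\|\nabla w\|_{L^\infty}\le C\varepsilon.$$

Lemma 1 and the triangle inequality complete the proof. ∎

*Remark 1* For $n=2$, the two state estimates already follow from (2.2) and (6.2), without (H2). For $n=3$, that argument gives only $\varepsilon^{4/7}$ and $\varepsilon^{2/7}$.

Theorem 1 also controls the dependence of the exact solution on the target.

**Corollary 1** *Let $f=0$ and $L=\frac12(y-y_d)^2$. Consider two bounded targets with $\|y_{d,1}-y_{d,2}\|_{L^\infty(\Omega)}\le\varepsilon$. The corresponding optimal states and adjoint states satisfy*

$$\|\nabla(\bar\varphi_1-\bar\varphi_2)\|_{L^\infty}\le C\varepsilon,\qquad\|\bar y_1-\bar y_2\|_{L^\infty}\le C\big(\varepsilon+(\beta-\alpha)^{1/3}\varepsilon^{2/3}\big),$$

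*where $C$ depends only on $\Omega$ and $A$.*

*Proof* By (3.1), $(\bar u_1-\bar u_2)(\bar\varphi_1-\bar\varphi_2)\le0$. Apply Theorem 1 with $b=1$, $g=0$ and $\eta=y_{d,2}-y_{d,1}$. ∎

## 7 An example attaining the exponents

In the example, the discrete switching surface is pinned to the mesh at a distance of order $h$ from the exact one. This perturbs the adjoint state by $O(h)$. Far away, near a zero of $\bar\varphi$ of fourth order, that perturbation switches the control on in a region of diameter of order $h^{1/3}$.

Set $\ell_h=1$ if $n=3$, and $\ell_h=|\log h|$ if $n=2$.

**Theorem 3** *Let $n\in\{2,3\}$, $A=-\Delta$, $f=0$, $\mu=\nu=0$, $\alpha=0$, $\beta=1$ and $L=\frac12(y-y_d)^2$. There exist a smooth convex domain, a target $y_d\in C^1(\bar\Omega)$ and a quasi-uniform family of triangulations with the following properties. The unique optimal control is the characteristic function of a ball. For all small $h$, every discrete solution with piecewise constant controls satisfies*

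$$\|\bar y_h-\bar y\|_{L^\infty(\Omega)}\ge c\,\frac{h^{2/3}}{\ell_h},\qquad\|\nabla(\bar y_h-\bar y)\|_{L^\infty(\Omega_h)}\ge c\,\frac{h^{1/3}}{\ell_h}.$$

*Proof* **The data.** Choose a smooth bounded convex domain $\Omega\subset\{x_1>0\}$ such that $\Omega\cap B_1=B_1\cap\{x_1>0\}$. Choose a ball $Q=B_R(\hat x)$ with $\bar B_{3R}(\hat x)\subset\Omega\setminus\bar B_1$.

Using a partition of unity, construct $\psi\in C^{3,1}(\bar\Omega)$, vanishing on $\Gamma$, such that

$$\psi=x_1|x|^3\ \text{ in }\Omega\cap B_{1/2},\qquad\psi=|x-\hat x|^2-R^2\ \text{ in }B_{3R}(\hat x),$$

$$\psi\ge c\,d(x)|x|^3\ \text{ in }\Omega\setminus B_{2R}(\hat x).$$

Let $S$ be the inverse of the Dirichlet Laplacian. For a constant $\Lambda\ge1$ to be fixed below, set

$$\bar u=\mathbf 1_Q,\qquad\bar y=S\bar u,\qquad y_d=\bar y+\Lambda\Delta\psi.$$

Then $\bar\varphi=\Lambda\psi$ and (3.1) holds. By strict convexity, $\bar u$ is the unique solution.

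**The meshes.** Start with a quasi-uniform family fitted to $\Gamma$ and $\partial Q$. Thus some union of elements lies between $B_{R-Ch^2}(\hat x)$ and $\bar Q$. Each element contains a ball of radius $c_0h$ about its barycenter. The barycenters of all other elements therefore have distance at least $R+c_0h-Ch^2$ from $\hat x$.

Move the nodes by

$$x\mapsto x-\tfrac12c_0h\,\Theta(x),$$

where $\Theta\in C_c^\infty(\Omega;\mathbb R^n)$ equals $(x-\hat x)/R$ in $B_{3R}(\hat x)$. The new family is quasi-uniform for small $h$. It has a union of elements $Q_h$ such that

$$B_{R-Ch}(\hat x)\subset Q_h\subset B_{R-ch}(\hat x),$$

and all other barycenters lie outside $B_{R+ch}(\hat x)$.

**Step 1: the switching surface is pinned.** Use the notation of Section 4. With constants independent of $\Lambda$, linearity gives

$$\|\varphi\|_{W^{2,4}}\le C\Lambda,\qquad\|\bar\varphi_h-\varphi\|_{L^2}\le C\Lambda h^2.$$

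Here (H1) holds globally with $\kappa=1$. The first estimate of Lemma 3 thus gives $\|e\|_{L^2}^2\le C\Lambda h^2$, and hence $\|w\|_{L^\infty}\le C\sqrt\Lambda\,h$. On each element $T$,

$$p_h|_T=\Lambda\psi(x_T)+O(\sqrt\Lambda\,h)+O(\Lambda h^2|\log h|^2).$$

We have $\psi(x_T)\le-ch$ for $T\subset Q_h$, and $\psi(x_T)\ge ch$ for the other elements meeting $B_{2R}(\hat x)$. Fix $\Lambda$ large. For small $h$, (4.1) forces $u=\mathbf 1_{Q_h}$ on all these elements. From now on, constants may depend on $\Lambda$.

We have shown that

$$v=v_0+v',\qquad v_0=-\mathbf 1_{Q\setminus Q_h},\qquad0\le v'\le1,$$

where $v'$ vanishes on the elements meeting $B_{2R}(\hat x)$.

Put $e_0=Sv_0$ and $w_0=Se_0$. Integrating the Green function over the shell $Q\setminus Q_h$ shows that $-Ch\le e_0\le0$ in $\Omega$ and $e_0\le-ch$ in $Q$. Elliptic regularity and Hopf's lemma then give

$$-C_1h\,d\le w_0\le-c_1h\,d\quad\text{in }\Omega.\tag{7.1}$$

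**Step 2: the support of $v'$.** Put $\rho=h^{1/3}$. Since $v'\ge0$, we have $w\ge w_0$. If $v'>0$ on $T$, then $p_h|_T\le0$. By (7.1) and Lemma 1,

$$\frac1{|T|}\int_Td(x)\big(c|x|^3-C_1h\big)\,dx\le Ch^2|\log h|^2.$$

Therefore either $T\subset\{d\le2h|\log h|^2\}$, or $T\subset B_{C_2\rho}$.

Write $v'=v_1+v_2$, where $v_2$ is the restriction of $v'$ to the elements of the first kind. Then $\operatorname{supp}v_1\subset\bar B_{C_2\rho}$. Put $e_i=Sv_i\ge0$ and $w_i=Se_i\ge0$ for $i=1,2$. Hardy's inequality yields

$$\|w_2\|_{L^\infty}\le C\|v_2\|_{H^{-1}}\le C\|d\,v_2\|_{L^2}\le Ch^{3/2}|\log h|^3=o(h\rho).\tag{7.2}$$

**Step 3: a lower bound for $E=\max e_1$.** Let $\mathbf i$ be the first coordinate vector. The function

$$\rho^{n-1}(x_1+\rho)\,|x+\rho\mathbf i|^{-n}$$

is positive and harmonic in $\Omega$, and bounded below by a positive constant on $\operatorname{supp}v_1$. By the maximum principle,

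$$e_1(z)\le CE\rho^{n-1}(|z|+\rho)^{1-n}.$$

The Green function of $\Omega$ is at most that of the half-space, and hence at most $Cx_1|x-z|^{1-n}$. For $x\in\Omega\cap B_\rho$, it follows that

$$w_1(x)\le CE\rho^n\int_\Omega|x-z|^{1-n}(|z|+\rho)^{1-n}\,dz\le CE\rho^2\ell_h.\tag{7.3}$$

Choose $\sigma\in(0,1/2)$ with $\Lambda(2\sigma)^3\le c_1/2$, and set $B'=B_{\sigma\rho/2}(\sigma\rho\mathbf i)$. On every element meeting $B'$, (7.1) gives

$$\Lambda\psi+w_0\le-\tfrac12c_1hx_1\le-ch\rho.\tag{7.4}$$

There are two cases.

If $u=1$ on all these elements, then $v_1=1$ in $B'$. Comparison with the Dirichlet problem in $B'$ gives $E\ge c\rho^2$.

Otherwise, $p_h\ge0$ on one of these elements. By (7.2), (7.4) and Lemma 1, $w_1\ge ch\rho$ at some point of that element. Then (7.3) gives $E\ge ch/(\rho\ell_h)$.

In both cases,

$$E\ge c\rho^2/\ell_h.$$

**Conclusion.** The maximum of $e_1$ is attained at some $x^*\in\operatorname{supp}v_1$. Since $e=e_0+e_1+e_2$,

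$$e(x^*)\ge E-Ch\ge c\rho^2/\ell_h.$$

The perpendicular segment from $x^*$ to $\{x_1=0\}$ has length at most $C_2\rho$. On the part where $x_1\le Ch^2$ we have $|e|\le Ch^2$, and the rest of the segment lies in $\Omega_h$. Hence $\|\nabla e\|_{L^\infty(\Omega_h)}\ge c\rho/\ell_h$. Lemma 1 transfers both lower bounds to $\bar y_h-\bar y$. ∎

*Remark 2* The exponent $2/3$ in Corollary 1 is also optimal, so it is a property of the control problem itself. Omit $Q$ from the construction, so that $\bar u=0$ and $\psi\ge c\,d(x)|x|^3$ throughout $\Omega$. Replace $y_d$ by $y_d+\varepsilon$. The change $v$ in the optimal control is nonnegative, and the change in the adjoint state is $S^2v+w_0$, where $w_0=-\varepsilon S1$.

This $w_0$ satisfies (7.1) with $\varepsilon$ in place of $h$. Steps 2 and 3 now apply pointwise, with $v_2=0$. They show that the state changes by at least $c\varepsilon^{2/3}/\ell_\varepsilon$ in the maximum norm.

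## A Appendix: proof of Lemma 4

The calculation follows [9]. Both sides of the inequality are continuous in $H^2$ for functions with support in a fixed ball. In dimension three, $C_c^\infty(\mathbb R^3\setminus\{0\})$ is dense in $\{Z\in H^2(\mathbb R^3):Z(0)=0\}$. We may therefore assume that $Z$ is smooth and vanishes near the origin.

Put $s=\log(|x|/\rho)$ and write $Z=|x|\,U(s,x/|x|)$. Then $\omega_\rho=|x|^{-1}q(s)$, where

$$q(s)=\tfrac16(3e^s-e^{2s})\ \ (s\le0),\qquad q(s)=\tfrac16(3-e^{-s})\ \ (s\ge0).$$

Expand $U$ in orthonormal spherical harmonics. Let $W(s)$ be a coefficient corresponding to the eigenvalue $\lambda\in\{0,2,6,\dots\}$ of $-\Delta_{S^2}$. The corresponding coefficient of $|x|^3\Delta^2Z$ is

$$W''''+2W'''-W''-2W'-2\lambda(W''+W')+\lambda(\lambda-2)W.$$

Multiply by $qW$ and integrate by parts. The contribution of this mode to $\int\Delta Z\,\Delta(\omega_\rho Z)$ equals

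$$\int_{\mathbb R}\Big[qW''^2+(q+3q'-2q''+2\lambda q)W'^2+\big(\lambda(\lambda-2)q+\lambda(q'-q'')\big)W^2\Big]ds
+\tfrac12\big\langle q''''-2q'''-q''+2q',\,W^2\big\rangle.$$

The function $q$ is positive and of class $C^2$, and $q'''$ jumps by one at $s=0$. Direct computation gives

$$q''''-2q'''-q''+2q'=\delta_0,$$

$$q'-q''=\begin{cases}\frac13e^{2s},&s\le0,\\ \frac13e^{-s},&s\ge0,\end{cases}\qquad
q+3q'-2q''=\begin{cases}e^s+\frac16e^{2s},&s\le0,\\ \frac12+\frac23e^{-s},&s\ge0.\end{cases}$$

Since $\lambda(\lambda-2)\ge0$, the integrand is nonnegative. Each mode thus contributes at least $\frac12W(0)^2$. Summing over the modes yields

$$\int_{\mathbb R^3}\Delta Z\,\Delta(\omega_\rho Z)\ge\frac12\int_{S^2}U(0,\cdot)^2=\frac1{2\rho^4}\int_{\partial B_\rho}Z^2\,dS.\qquad∎$$
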